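# SUPERPOSITION OF BOUNDARY EHRENPREIS–PALAMODOV FEATURES: A ROOT CRITERION AND A WELL-POSED COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary Ehrenpreis–Palamodov Gaussian Processes (B-EPGPs) use exponential features that individually satisfy a constant-coefficient PDE and a boundary condition on a halfspace. We ask when every smooth solution is an absolutely convergent series of such features, or equivalently, lies in the reproducing kernel Hilbert space of some B-EPGP prior. We prove that a Gårding-type root condition is sufficient in every dimension, and that it is necessary for solvable noncharacteristic problems in three variables. The condition covers the heat, wave, Laplace and elastic wave equations with their usual boundary conditions. Well-posedness does not imply it. For an explicit strictly hyperbolic Dirichlet problem, the features have dense span, yet a single meagre set of solutions carries every smooth B-EPGP prior.

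## 1 Introduction

The Ehrenpreis–Palamodov theorem says two things about a linear PDE with constant coefficients. Exponential-polynomial solutions *approximate* every solution. More strongly, every solution is an absolutely convergent *superposition* of them. The second statement controls the weights, which is what a Gaussian Process (GP) prior penalizes. Approximation alone permits huge weights that nearly cancel.

B-EPGP (Huang et al., 2024; Anonymous, 2026) combines exponentials into features that also satisfy a boundary condition. Anonymous (2026) proves approximation for a class of equations with a reflection symmetry, and conjectures it in general. We ask whether *superposition* survives the boundary condition.

Our contributions are:

1. We prove superposition under a root condition, for systems in any dimension and with any number of boundary conditions. No symmetry is needed.
2. We prove the converse for solvable noncharacteristic problems in three variables.
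3. For strictly hyperbolic Dirichlet problems in three variables, we reduce the criterion to a count of rays. This yields a well-posed problem with approximation but without superposition.
4. We show that either every solution lies in the reproducing kernel Hilbert space (RKHS) of some smooth B-EPGP prior, or a generic solution lies in none.

Sections 4–6 state the results and give examples. The proofs are in Appendix A.

## 2 The Problem

Write points of $\mathbb R^n$ as $(x,y)$ with $x\in\mathbb R^d$, $d=n-1$, and put $\partial=\partial_x$. We consider

$$\begin{cases}\partial_yu=P(\partial)u&\text{in }\mathbb R^d\times[0,\infty),\\ \mathsf Bu:=B(\partial)u(\cdot,0)=0,\end{cases}\tag{BVP}$$

where $P\in\mathbb C[z]^{m\times m}$, $B\in\mathbb C[z]^{p\times m}$ and $p\ge1$. A scalar equation $A(\partial,\partial_y)u=0$ that is monic in $\partial_y$ takes this form for the unknown $(u,\dots,\partial_y^{m-1}u)$.

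Let $X$ be the space of solutions of the PDE that are smooth up to the wall $y=0$, and let $\mathcal S\subset X$ be the kernel of $\mathsf B$. Both are Fréchet spaces with seminorms

$$\|u\|_R=\max\{|\partial_{x,y}^\alpha u(x,y)|:\ |\alpha|,|x|,|y|\le R\},\qquad R\in\mathbb N.$$

We call BVP *solvable* if $\mathsf B:X\to C^\infty(\mathbb R^d)^p$ is onto. We call it *noncharacteristic* if the eigenvalues of $P(z)$ are $O(\langle z\rangle)$, where $\langle z\rangle=(1+|z|^2)^{1/2}$.

A **feature** of degree at most $D$ and frequency $z\in\mathbb C^d$ is an element of $\mathcal S$ of the form $e^{z\cdot x}q(x,y)$, with $q$ polynomial in $x$ of degree at most $D$. The features of degree zero are

$$e^{z\cdot x+yP(z)}v,\qquad B(z)v=0.$$

When $P(z)$ is diagonalizable, these are the B-EPGP basis functions. Positive degrees play the role of Noetherian multipliers and are sometimes needed. For example, $u=x_1$ solves the planar Laplace equation with boundary condition $\partial_1^2u=0$, while every feature of degree zero is constant on the wall.

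We say that BVP has the **superposition property** if there is $D$ such that every $u\in\mathcal S$ can be written

$$u=\sum_{j=1}^\infty b_j,\qquad \sum_{j=1}^\infty\|b_j\|_R<\infty\quad\text{for all }R,\tag{Series}$$

with features $b_j$ of degree at most $D$.

## 3 Related approaches to representing solutions

Without boundary conditions, approximation is due to Malgrange (1956), and superposition to Ehrenpreis (1970) and Palamodov (1970). Harkonen et al. (2023) built GP priors on the latter. With boundary conditions, the closest result is Theorem 1 of Anonymous (2026), which proves density for $A_0(\partial)+\partial_y^2$ with a Dirichlet or Neumann condition. Kiselman (1965) proved existence and approximation theorems for holomorphic analogues of boundary problems. Badardinov (2026) locates the tangential spectrum of tempered solutions under a Shapiro–Lopatinskii condition. We allow arbitrary growth at infinity.

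The unified transform (Fokas, 2008) represents solutions of initial-boundary value problems by integrals of exponentials. These exponentials do not individually satisfy the boundary conditions. Pelloni & Smith (2016) interpret such integrals through augmented eigenfunctions, for problems such as the linearized KdV equation where classical eigenfunction expansions are unavailable. Our hyperbolic counterexample has a cubic degeneracy of the same kind at one frequency direction. The obstruction we find needs a third variable, however (Theorem 2).

Parolin et al. (2023) show that propagating plane waves approximate Helmholtz solutions unstably, and that evanescent waves restore bounded representations. In our counterexamples all complex frequencies are already allowed. The link between absolute convergence and sampling rates goes back to Maurey and Barron (1993).

## 4 The superposition criterion

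Let $E_t(z)$ be the sum of the generalized eigenspaces of $P(z)$ for eigenvalues with real part at most $t$. Define

$$\omega(z)=\inf\{t\in\mathbb R:\ B(z)E_t(z)=\mathbb C^p\}.$$

This is the least growth rate in $y$ that suffices to produce all boundary data of frequency $z$. Our condition is that, for some $C_0>0$,

$$\omega(z)\le C_0\langle\operatorname{Re}z\rangle\quad\text{for all }z\in\mathbb C^d\text{ outside an algebraic hypersurface.}\tag{G}$$

When $B$ is the identity, this is the hyperbolicity condition of Gårding (1951). The exceptional hypersurface leaves room for surface waves.

### 4.1 Theoretical results

**Theorem 1 (Superposition).** *If (G) holds, then BVP is solvable and has the superposition property. Features of positive degree are needed only at frequencies on one fixed algebraic hypersurface.*

**Theorem 2 (Converse).** *Let BVP be solvable and noncharacteristic. If $n=2$, then (G) holds. If $n=3$, then BVP has the superposition property if and only if (G) holds.*

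To prove Theorem 1, we expand $u$ in exponentials that ignore the wall. By (G), the boundary value of each term can be cancelled by a slowly growing wave. The cancelling waves add up to a function with zero boundary value, and a $\bar\partial$-problem in frequency space rearranges this function into features.

If $B(z)$ has rank $p$ everywhere, its kernel has local holomorphic frames. Every feature is then a combination of $z$-derivatives of features of degree zero. In that case Theorem 1 also gives density of the features of degree zero, which recovers the theorem of Anonymous (2026).

### 4.2 Examples

Condition (G) holds in the following cases.

**One equation and one boundary condition.** Let $A$ be noncharacteristic with real principal part, or let $A=A_0(\partial)+\partial_y^2$ with $A_0$ arbitrary. The sum of the roots $\tau$ of $A(z,\tau)$ has real part $O(\langle\operatorname{Re}z\rangle)$, so some root has $\operatorname{Re}\tau\le C\langle\operatorname{Re}z\rangle$. Hence (G) holds for *every* boundary operator that has no factor in common with $A$. This covers the heat, wave, Laplace, Helmholtz and Schrödinger equations with Dirichlet, Neumann and Robin conditions on a spatial wall.

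**Elliptic problems.** Let $A$ be elliptic, with Shapiro–Lopatinskii boundary conditions. For large $z$ with $|\operatorname{Re}z|\le c|z|$, decaying solutions produce all boundary data. For other $z$, all roots are $O(\langle\operatorname{Re}z\rangle)$.

**Elastic waves.** For isotropic elastodynamics with a traction-free wall, the eigenvalues are $\pm\tau_P$ and $\pm\tau_S$. The Rayleigh determinant vanishes identically for no choice of signs. Thus $\omega\le0$ off a hypersurface.

## 5 Superposition for well-posed BVPs

Let $A$ be a scalar operator of order $m$ in which $\partial_y^m$ has coefficient $1$. For $1\le p\le m$, consider

$$A(\partial,\partial_y)u=0,\qquad u=\partial_yu=\dots=\partial_y^{p-1}u=0\ \text{ on }y=0.\tag{Dirichlet}$$

Here $\omega(z)$ is the $p$-th smallest real part among the roots of $A(z,\cdot)$, counted with multiplicity. In particular, $\omega$ is continuous. Solvability and approximation require much less than (G).

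**Proposition 3.** *If $\omega$ is bounded above on one slice $\{\operatorname{Re}z=\eta\}$, then (Dirichlet) is solvable and its features of degree zero have dense span in $\mathcal S$.*

### 5.1 Hyperbolic equations

Let $n=3$, and let $A$ be real, homogeneous and strictly hyperbolic with time variable $x_1$. Let $p\ge1$ be the number of negative roots of $A(1,0,\cdot)$. Then (Dirichlet) satisfies the uniform Lopatinskii condition, so the initial-boundary value problem is strongly well-posed (Sakamoto, 1970).

For $\xi\in\mathbb R^2\setminus\{0\}$, let $N_{\rm in}(\xi)$ be the number of real roots $\theta$ of $A(\xi,\theta)$ at which $\partial_\theta A/\partial_{\xi_1}A>0$. It counts the rays of tangential frequency $\xi$ that enter the halfspace transversally.

**Theorem 4 (Ray count).** *This problem is solvable, and its features of degree zero have dense span. It has the superposition property if and only if*

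$$N_{\rm in}(\xi)\ge2p-m\qquad\text{for all }\xi\in\mathbb R^2\setminus\{0\}.$$

The count can fail. Consider

$$\begin{cases}\partial_1^3u+3\partial_1^2\partial_yu-\partial_y^3u-\partial_1\partial_2^2u=0&\text{for }y\ge0,\\ u=\partial_yu=0&\text{on }y=0.\end{cases}\tag{Cubic}$$

The symbol is $\xi_1^3+3\xi_1^2\theta-\theta^3-\xi_1\xi_2^2$. For $\theta=0$, its roots in $\xi_1$ are $0,\pm\xi_2$. For $\theta=1$, it is positive at $\xi_1=-1$ and negative at $\xi_1=0$, so it has three distinct real roots. The equation is therefore strictly hyperbolic.

The polynomial $1+3\theta-\theta^3$ has two negative roots, so $p=2$. At $\xi=(0,1)$ the symbol is $-\theta^3$, and $N_{\rm in}=0<1=2p-m$. Hence **(Cubic) is well-posed and has dense features, but superposition fails.** On the other side of the wall, the same equation has $p=1$ and superposition holds.

### 5.2 A single boundary condition

With complex coefficients, failure occurs even for the single condition $u=0$. Take

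$$A=(\partial_y-i\partial_1)^4-32(\partial_1^2+\partial_2^2)(\partial_1^2-i\partial_2).$$

Its roots are $iz_1+s$, where $s^4=32(z_1^2+z_2^2)(z_1^2-iz_2)$. Thus $\omega\le|\operatorname{Im}z_1|-|s|/\sqrt2$.

Let $z=(1+i\xi_1,i\xi_2)$ with $|\xi_1|\ge2$. Then $|z_1^2+z_2^2|\ge|\xi|^2/2$. The factor $|z_1^2-iz_2|$ is at least $\xi_1^2/4$ when $|\xi_2|\le\xi_1^2/2$, and at least $4$ otherwise. In both cases $|s|^4\ge4\xi_1^4$. Hence $\omega\le2$ on the whole slice $\operatorname{Re}z=(1,0)$, and Proposition 3 applies.

On the other hand, $\omega(-i\lambda,i\lambda^2)=\lambda$ for real $\lambda$. So (G) fails, and by Theorem 2 superposition fails.

## 6 Consequences for priors

A *smooth B-EPGP prior* is the law of a centered Gaussian element $f$ of $\mathcal S$ with

$$\mathbb E|\mu(f)|^2=\int|\mu(b)|^2\,d\pi(b)\qquad\text{for all }\mu\in\mathcal S'.$$

Here $\pi$ is a probability measure on features of bounded degree, with $\int\|b\|_R^2\,d\pi<\infty$ for all $R$. This includes priors with finitely many features and their infinite-feature limits. The RKHS consists of the functions $\int c(b)\,b\,d\pi$ with $c\in L^2(\pi)$.

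**Theorem 5 (Dichotomy).**

*(a) If superposition holds, every $u\in\mathcal S$ lies in the RKHS of a smooth B-EPGP prior. One can choose $\pi$ so that independent samples $b_1,\dots,b_M$ from $\pi$ satisfy*

$$\mathbb E\Big\|u-\frac1M\sum_{j=1}^Mb_j\Big\|_R\le C_RM^{-1/2}\qquad\text{for all }R.$$

*(b) Otherwise, there is a meagre set $\mathcal N\subset\mathcal S$ that contains the RKHS of every smooth B-EPGP prior and has probability one under each of them. Moreover, for each $D$ there is $R$ with the following property. Whenever finite sums $\sum_jb_{kj}$ of features of degree at most $D$ converge to some $u\notin\mathcal N$, we have $\sum_j\|b_{kj}\|_R\to\infty$.*

For (Cubic), approximating a generic solution thus requires unbounded cancellation between features, however the frequencies are trained.

## 7 Conclusions and limitations

The representation half of the Ehrenpreis–Palamodov theorem extends to boundary value problems under the root condition (G). For solvable noncharacteristic problems in three variables, this condition is exact. Density and well-posedness together do not imply it.

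**Limitations.** We prove necessity of (G) only for $n\le3$. Adding dummy variables to (Cubic) gives failures for every $n\ge4$, but we do not have an exact criterion there. We treat one flat wall and systems solved for the normal derivative. The prior in Theorem 5(a) depends on $u$ and may use complex frequencies.

## A Mathematical background and proofs

Constants may change from line to line. The letters $C$ and $R'$ may depend on $R$. The exponent $M$ never does.

### A.1 The Ehrenpreis–Palamodov theorem

**Theorem 6 (Ehrenpreis, Malgrange, Palamodov).** *Let $Q=\mathbb R^d\times[0,\infty)^k$ with $k\ge0$, and let $Z$ be the space of smooth solutions on $Q$ of a constant-coefficient system.*

*(a) There is $D$ such that each element of $Z$ is a series of exponential-polynomial solutions of degree at most $D$, absolutely convergent in every seminorm. If the system is scalar and given by a radical ideal, then $D=0$.*

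*(b) A polynomial that is not a zero divisor on the module of the system acts surjectively on $Z$.*

Part (b) follows from injectivity of the module $C^\infty(Q)$; see Lomadze (2013) for convex sets that are not open.

Part (a) is usually proved in the following dual form, the division and extension theorem (Hansen, 1983; Hörmander, 1990, §§7.6–7.7). Let $q_i$ be Noetherian multipliers with varieties $V_i$, where $q_i=1$ for a radical ideal. Let $K\subset Q$ be compact and convex. Suppose that a distribution $\mu$ with compact support in $Q$ satisfies

$$|\mu(q_i(\cdot,\zeta)e^{\zeta\cdot})|\le\langle\zeta\rangle^R\sup_K|e^{\zeta\cdot}|\qquad\text{for }\zeta\in V_i.$$

Then $\mu$ agrees on $Z$ with a member of a bounded set of distributions supported in $K$, and this set depends only on $K$ and $R$. The series form follows from the next lemma, a version of the duality criterion of Korobeinik (1981).

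**Lemma 7.** *Let $(b_\iota)$ be a family in a Fréchet space $Z$ with increasing seminorms. Let the costs $c_R(\iota)\ge\|b_\iota\|_R$ increase with $R$, and put*

$$\mathcal P_R=\{\mu\in Z':|\mu(b_\iota)|\le c_R(\iota)\text{ for all }\iota\}.$$

*The following are equivalent.*

*(i) Every $u\in Z$ is a series $\sum a_jb_{\iota_j}$ with $\sum|a_j|c_R(\iota_j)<\infty$ for all $R$.*

*(ii) $\sup_{\mu\in\mathcal P_R}|\mu(u)|<\infty$ for all $u\in Z$ and all $R$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $G_R$ be the closure of the set of finite sums of total $R$-cost at most $1$. Its polar $\mathcal P_R$ is equicontinuous by Banach–Steinhaus. By the bipolar theorem, $G_R$ is a neighborhood of zero, so finite sums are dense.

Choose a finite sum $s_0$ with $u-s_0\in2^{-1}G_1$. Inductively choose finite sums $s_R$ of $R$-cost at most $2^{-R}$ with $u-s_0-\dots-s_R\in2^{-R-1}G_{R+1}$. Their terms form the required series. □

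In particular, if every $u$ is an absolutely convergent *integral* of the family, then (ii) holds, and hence so does (i).

### A.2 Generic frequencies

Let $\tau_1,\dots,\tau_s$ be the distinct eigenvalues of $P$ in a splitting field over $\mathbb C(z)$. The spectral projector $\Pi_j$ has entries in $\mathbb C(z)[\tau_j]$, and

$$e^{yP}\Pi_j=e^{y\tau_j}\sum_{l<m}\frac{y^l}{l!}(P-\tau_j)^l\Pi_j.\tag{1}$$

For a matrix $T$, let $T^-$ be a fixed matrix with $TT^-T=T$, over the field generated by $\mathbb C(z)$ and the entries of $T$. For $I\subset\{1,\dots,s\}$, put

$$\Pi_I=\sum_{j\in I}\Pi_j,\qquad T_I=\begin{pmatrix}B\\1-\Pi_I\end{pmatrix},\qquad\Gamma_I=1-T_I^-T_I,\qquad\rho_I=\Pi_I(B\Pi_I)^-.$$

Then $\Gamma_I$ projects onto $\ker B\cap\operatorname{ran}\Pi_I$. Call $I$ *admissible* if $B\Pi_I$ has rank $p$. In that case $B\rho_I=1$.

Write every entry of these matrices and generalized inverses as a polynomial in $z$ and the relevant $\tau_j$, divided by a polynomial in $z$. Fix a nonconstant squarefree $\Theta\in\mathbb C[z]$ that vanishes on the zeros of all these denominators and of the discriminant of $\prod_j(\tau-\tau_j)$.

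On $U=\{\Theta\ne0\}$, all these objects have holomorphic branches. The rank of $B\Pi_I$ is constant there, because it equals the trace of the idempotent $B\Pi_I(B\Pi_I)^-$. Hence

$$\omega(z)=\min_{I\text{ admissible}}\ \max_{j\in I}\operatorname{Re}\tau_j(z)\qquad(z\in U).\tag{2}$$

By continuity, (G) is equivalent to the same bound on $U$.

Put

$$\Lambda(z)=\langle z\rangle+|\Theta(z)|^{-1},\qquad\Omega(z,t)=\langle z\rangle\exp\big(|\operatorname{Re}z|+\max(t,0)\big).$$

All branches above are $O(\Lambda^M)$. For suitable $c$ and $M$, the ball of radius $\delta=c\Lambda(z_0)^{-M}$ around $z_0\in U$ lies in $U$, and $\Lambda\asymp\Lambda(z_0)$ on it. By Cauchy's estimates, derivatives of any fixed order of the branches are also $O(\Lambda^M)$. After adjusting $c$ and $M$, we have $|\tau_j(z)-\tau_j(z_0)|\le1$ on this ball. Finally, (1) gives

$$\|e^{z\cdot x+yP(z)}v\|_R\le C\Lambda(z)^M|v|\,\Omega(z,t)^{R'}\qquad(z\in U,\ v\in E_t(z)).\tag{3}$$

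**Lemma 8.** *Fix $D,k\ge0$ and a polynomial $\Delta\ne0$. There is $N$ such that every feature $b$ of degree at most $D$ satisfies*

$$\Theta(\partial)^Nb=\int e^{z\cdot x+yP(z)}v\,d\nu,\qquad\int\frac{\Lambda(z)^k}{|\Delta(z)|}|v|\,\Omega(z,t)^R\,d\nu\le C\|b\|_{R'}\quad\text{for all }R.$$

*Here $\nu$ is a positive measure on triples $(z,t,v)$ with $z\in U$, $\Delta(z)\ne0$ and $v\in E_t(z)\cap\ker B(z)$. The constants $C,R'$ do not depend on $b$. The same holds with $B$ replaced by $0$.*

*Proof.* Let $z_0$ be the frequency of $b$. If $\Theta(z_0)=0$, then $\Theta(\partial)^{D+1}b=0$. So take $N>D$ and assume $z_0\in U$.

For $f=e^{z_0\cdot x}\sum_{|\alpha|\le D}c_\alpha x^\alpha$, write $|f|=\max|c_\alpha|$. A matrix $F$ holomorphic near $z_0$ acts on such functions, multiplicatively, by

$$F(\partial)f=\sum_\alpha\partial_z^\alpha\big(e^{z\cdot x}F(z)\big)\big|_{z=z_0}c_\alpha.$$

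With $b_0=b(\cdot,0)$, we have $b(\cdot,y)=e^{yP(\partial)}b_0$.

*Step 1: splitting by growth rate.* For $0\le y\le R$,

$$|b(\cdot,y)|\,\Omega(z_0,0)^R\le C\|b\|_{R+2}.$$

To see this, evaluate on a unit ball where $\operatorname{Re}z_0\cdot x\ge R|\operatorname{Re}z_0|$. If $z_0$ is large, first differentiate $R$ times along its largest coordinate.

Label the eigenvalues so that $t_j=\operatorname{Re}\tau_j(z_0)$ increases with $j$. Apply (1) to $\Pi_j(\partial)b_0=(e^{-yP}\Pi_j)(\partial)b(\cdot,y)$, with $y=R$ if $t_j>0$ and $y=0$ otherwise. This gives

$$|\Pi_j(\partial)b_0|\,\Omega(z_0,t_j)^R\le C\Lambda(z_0)^M\|b\|_{R+2}.\tag{4}$$

Write $\Gamma_j,T_j$ for the matrices attached to $I=\{1,\dots,j\}$, and put

$$f_j=(\Gamma_j-\Gamma_{j-1})(\partial)b_0=(T_{j-1}^-T_{j-1}-T_j^-T_j)(\partial)b_0.$$

Then $b_0=\sum_jf_j$ and $\Gamma_j(\partial)f_j=f_j$. Since $B(\partial)b_0=0$, the last expression involves only the $\Pi_i(\partial)b_0$ with $i\ge j$. So (4) also holds with $f_j$ in place of $\Pi_j(\partial)b_0$.

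*Step 2: averaging.* Let $z^\circ$ be uniform on the torus around $z_0$ whose radii all equal $\delta/(4\sqrt d)$. Fix a unit vector $a$ at which the leading form of $\Delta$ is nonzero. As in the Malgrange–Ehrenpreis division argument, choose measurably a circle $z=z^\circ+\varrho e^{i\phi}a$, with $\varrho\le\delta/4$, at distance at least $c\delta$ from the zeros of $\Delta$ on that complex line. On it, $|\Delta(z)|\ge c\delta^{\deg\Delta}$.

Let $c_\alpha$ be the coefficients of $f_j$, and put $\varphi_j=\sum_\alpha\alpha!\,c_\alpha(z^\circ-z_0)^{-\alpha}$. By the mean value property and Cauchy's formula, $F(\partial)f_j$ is the average of $e^{z\cdot x}F(z)\varphi_j$ over $(z^\circ,\phi)$, for every $F$ holomorphic on the ball.

Take $F=\Theta^Ne^{yP}\Gamma_j$ and sum over $j$. This is the required integral, with $v=\Theta(z)^N\Gamma_j(z)\varphi_j$ and $t=t_j+1$. The powers of $\Lambda$ that occur do not depend on $R$ or $N$. Since $|\Theta|\Lambda\le C\langle z\rangle^C$, a large $N$ absorbs them, and (4) with a larger $R$ gives the estimate.

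For $B=0$, use $T_I=T_I^-=1-\Pi_I$. □

### A.3 Proof of Theorem 1

We first give each root its own normal variable. For admissible $I$, let $W_I\subset\mathbb C^d\times\mathbb C^I$ be the irreducible variety with generic point $(z,(\tau_j)_{j\in I})$. It is finite over $\mathbb C^d$, and over $U$ it is the covering formed by the branches. Let $Y_I$ be the space of smooth scalar functions on $\mathbb R^d\times[0,\infty)^I$ annihilated by its ideal. Put

$$W=\bigsqcup_IW_I,\qquad Y=\bigoplus_IY_I,\qquad\gamma w=\sum_Iw_I(\cdot,0),\qquad Y_0=\ker\gamma.$$

Each $\zeta=(z,\tau)\in W$ gives an exponential $e_\zeta\in Y$ with $\gamma e_\zeta=e^{z\cdot x}$.

Call $\zeta$ *tame* if all its coordinates $\tau_j$ satisfy $\operatorname{Re}\tau_j\le C_0\langle\operatorname{Re}z\rangle$. By (G) and (2), there is a tame point over each $z\in U$. Taking limits, there is one over every $z$. For tame $\zeta$,

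$$\|e_\zeta\|_R\le C\Omega(z,0)^{R'}\le C\|e^{z\cdot x}\|_{R'},\tag{5}$$

and this remains true with $2C_0$ in place of $C_0$.

**Lemma 9.** *(i) $\Theta(\partial)Y_0=Y_0$.*

*(ii) Every element of $Y_0$ is an absolutely convergent series of multiples of differences $e_\zeta-e_{\zeta'}$, where $\zeta$ and $\zeta'$ lie over the same $z$.*

*Proof.* (i) Let $w\in Y_0$. By Theorem 6(b), $w=\Theta(\partial)w_1$ for some $w_1\in Y$, and then $\Theta(\partial)\gamma w_1=0$. Since $\Theta$ is squarefree, Theorem 6(a) gives $\gamma w_1=\sum a_je^{z_j\cdot x}$ with $\Theta(z_j)=0$. Choose tame $\zeta_j$ over $z_j$. By (5), the series $w_2=\sum a_je_{\zeta_j}$ converges. Then $w_1-w_2\in Y_0$ is a preimage of $w$.

(ii) We apply Lemma 7 with costs $\|e_\zeta\|_R+\|e_{\zeta'}\|_R$. Take $\mu\in\mathcal P_R$, extend it continuously to $Y$, and put $F(\zeta)=\mu(e_\zeta)$. For points over the same $z$,

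$$|F(\zeta)-F(\zeta')|\le\|e_\zeta\|_R+\|e_{\zeta'}\|_R.\tag{6}$$

Constants below are independent of $\mu$ unless stated otherwise.

Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On each fiber over $U$, normalize the weights

$$\prod_j\chi\big(\operatorname{Re}\tau_j/(C_0\langle\operatorname{Re}z\rangle)\big)$$

to obtain weights $\vartheta(\zeta)$ with sum $1$. The normalizing sum is at least $1$, because the fiber contains a tame point. Hence $|\nabla_z\vartheta|\le C\Lambda^M$. With $N=M+2$, define

$$f(z)=\Theta(z)^N\sum_{\zeta\text{ over }z}\vartheta(\zeta)F(\zeta).$$

On bounded sets, $f=O(|\Theta|^2)$ and $\nabla f=O(|\Theta|)$, with constants depending on $\mu$. So $f$ extends by zero to a $C^1$ function on $\mathbb C^d$.

The function $F$ is holomorphic on each branch, and $\sum\bar\partial\vartheta=0$. For a tame $\zeta_0$ over $z$, therefore,

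$$\bar\partial f=\Theta^N\sum_\zeta\big(F(\zeta)-F(\zeta_0)\big)\bar\partial\vartheta(\zeta).$$

By (5) and (6), $|\bar\partial f|\le C\Omega(z,0)^{R_1}$. The function $\log\Omega(z,0)$ is plurisubharmonic and Lipschitz. Hörmander (1990, Theorem 4.4.2) and the interior estimate for $\bar\partial$ thus give $h$ with

$$\bar\partial h=\bar\partial f,\qquad|h|\le C\Omega(z,0)^{R_2}.$$

The function $f-h$ is entire. By (5) and continuity of $\mu$, it is bounded by a multiple of a power of $\Omega(z,0)$, both depending on $\mu$. By Paley–Wiener–Schwartz, $f(z)-h(z)=\sigma(e^{z\cdot x})$ for a compactly supported distribution $\sigma$ on $\mathbb R^d$.

Put $\tilde\mu=\mu\circ\Theta(\partial)^N-\sigma\circ\gamma$. For $\zeta$ over $z\in U$,

$$\tilde\mu(e_\zeta)=\Theta(z)^N\sum_{\zeta'}\vartheta(\zeta')\big(F(\zeta)-F(\zeta')\big)+h(z).$$

Hence $|\tilde\mu(e_\zeta)|\le C\|e_\zeta\|_{R_3}$, and by continuity this holds on all of $W$. By Theorem 6(a), $\sup_\mu|\tilde\mu(w)|<\infty$ for each $w\in Y$.

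On $Y_0$ we have $\tilde\mu=\mu\circ\Theta(\partial)^N$, and $\Theta(\partial)^N$ maps $Y_0$ onto itself by (i). This verifies condition (ii) of Lemma 7. □

*Proof of Theorem 1.* Choose $\kappa$ so that each $\Theta^\kappa(P-\tau_j)^l\Pi_j\rho_I$, for admissible $I$, $j\in I$ and $l<m$, is given by a polynomial matrix $K_{Ijl}(z,\tau)$ on $W_I$. Let $\mathbf 1_j$ be the $j$-th unit vector of $\mathbb R^I$, and let $\nabla$ be the gradient in all variables. For $w\in Y^p$, define

$$(Kw)(x,y)=\sum_I\sum_{j\in I}\sum_{l<m}\frac{y^l}{l!}\,[K_{Ijl}(\nabla)w_I](x,y\mathbf 1_j).$$

This map is continuous. It preserves the tangential frequency and does not increase the degree in $x$. By (1),

$$K(e_\zeta c)=\Theta(z)^\kappa e^{z\cdot x+yP(z)}\rho_I(\zeta)c\qquad(\zeta\in W_I\text{ over }U,\ c\in\mathbb C^p).$$

These exponentials have dense span in $Y^p$, so

$$K:Y^p\to X,\qquad\mathsf BK=\Theta(\partial)^\kappa\gamma.\tag{7}$$

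Every smooth function on $\mathbb R^d$ is an absolutely convergent series of exponentials. By (5), $\gamma$ is therefore onto. So is $\Theta(\partial)^\kappa$, by Theorem 6(b). This proves solvability.

Now let $u\in\mathcal S$. The module of the PDE is free over $\mathbb C[z]$, so $u=\Theta(\partial)^Nu'$ with $u'\in X$, for any $N$. Expand $u'$ by Theorem 6(a), and apply Lemma 8 with $B=0$ and $\Delta=1$ to each term. For $k$ as large as we wish, we obtain

$$u=\int e^{z\cdot x+yP(z)}v\,d\nu,\qquad\int\Lambda(z)^k|v|\,\Omega(z,t)^R\,d\nu<\infty\quad\text{for all }R,$$

where $v\in E_t(z)$. Choose a tame point $\zeta(z)$ measurably, and put

$$w=\int\Theta(z)^{-\kappa}e_{\zeta(z)}B(z)v\,d\nu\in Y^p.$$

For large $k$, both integrals converge absolutely, by (3) and (5). Consequently

$$u-Kw=\int e^{z\cdot x+yP(z)}\big(v-\rho_I(\zeta(z))B(z)v\big)\,d\nu$$

is an absolutely convergent integral of features of degree zero. Here $I$ labels the component containing $\zeta(z)$.

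It remains to treat $Kw$. We have $\gamma\Theta(\partial)^\kappa w=\mathsf Bu=0$. By Lemma 9(i), we can write

$$w=w'+w'',\qquad w'\in Y_0^p,\qquad\Theta(\partial)^\kappa w''=0.$$

By Lemma 9(ii) and (7), $Kw'$ is an absolutely convergent series of features of degree zero.

Expand $w''$ by Theorem 6(a), applied to the ideal of each $W_I$ enlarged by $\Theta^\kappa$. By (7), $K$ maps every term to a feature with frequency in $\{\Theta=0\}$. The degrees are bounded by some $D$ independent of $u$.

Lemma 7, applied to these features together with those of degree zero, now gives (Series). □

### A.4 Proof of Theorem 2

Let $d=2$. By Theorem 1, we only need to derive a contradiction from solvability, superposition and the failure of (G). We restrict the problem to an algebraic curve of frequencies, and then use a localized form of Gårding's closed graph argument.

*Step 1: solvability on curves.* Let $\Delta\ne0$ be a polynomial. Apply Lemma 8 to each term of (Series) and divide the integrands by $\Delta(z)$. By (3), the resulting series converges in $\mathcal S$. Thus, for some $N$,

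$$\Theta(\partial)^N\mathcal S\subset\Delta(\partial)\mathcal S.$$

Suppose that $g\in C^\infty(\mathbb R^2)^p$ satisfies $\Delta(\partial)g=0$. Choose $u_1\in X$ with $\mathsf Bu_1=g$. Then $\Delta(\partial)u_1\in\mathcal S$, so $\Theta(\partial)^N\Delta(\partial)u_1=\Delta(\partial)u_2$ for some $u_2\in\mathcal S$. The function $u=\Theta(\partial)^Nu_1-u_2\in X$ satisfies

$$\Delta(\partial)u=0,\qquad\mathsf Bu=\Theta(\partial)^Ng.\tag{8}$$

Apply the open mapping theorem to the projection $(u,g)\mapsto g$ from the space of all such pairs. For each $R$, it gives $C,R'$ such that (8) has a solution with $\|u\|_R\le C\|g\|_{R'}$ whenever $\|g\|_{R'}\ne0$.

*Step 2: a bad curve.* Solvability implies that $B$ has generic rank $p$. So $\omega$ is finite and semialgebraic on $U$, and $\omega\le C\langle z\rangle$. Curve selection gives an analytic semialgebraic arc in $U$ along which $\omega/\langle\operatorname{Re}z\rangle\to\infty$. Along it, $|z|\to\infty$ and $\operatorname{Re}z=o(|z|)$.

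Both coordinates of the arc are algebraic functions of its parameter. The arc therefore lies on a curve $\{\Delta=0\}$, with $\Delta$ irreducible and $\Delta\nmid\Theta$. After a real linear change of $x$, we may assume that $z_2^{\deg\Delta}$ has coefficient $1$ in $\Delta$, and that $\arg z_1\to\pi/2$ along the arc.

For large $z_1$ with $|\arg z_1-\pi/2|<\pi/4$, the branch containing the arc is a graph $z_2=\beta(z_1)$ inside $U$. On this branch, $\beta$, $\tau_j$ and $\Pi_j$ are holomorphic algebraic functions of $z_1$. Since $\beta$ and $\tau_j$ are $O(|z_1|)$, they are Lipschitz in a smaller sector. By (2), so is $\omega$.

Moving $z_1$ from the arc to the imaginary axis thus changes $\omega$ and $\operatorname{Re}z$ by $O(|\operatorname{Re}z|)$. With $z^\lambda=(i\lambda,\beta(i\lambda))$ and $r=\omega(z^\lambda)$, we obtain

$$\langle\operatorname{Re}z^\lambda\rangle=o(r),\qquad\log\lambda=o(r),\qquad r\le C\lambda\qquad(\lambda\to\infty).\tag{9}$$

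The middle relation holds because $r$ is semialgebraic in $\lambda$ and tends to infinity.

The set $J=\{j:\operatorname{Re}\tau_j(z^\lambda)<r\}$ is constant for large $\lambda$. By (2), it is not admissible. Hence there is a row $\ell(z_1)$ of algebraic functions with $\ell B\Pi_J=0$ on the branch. Normalize it so that $\ell g_0=1$ for a coordinate vector $g_0$. It is holomorphic for large $z_1$ in the sector.

*Step 3: a decaying adjoint solution.* Put $\Delta^\flat=\Delta/(z_2-\beta(z_1))$ and

$$\Phi(z,y)=\Delta^\flat(z)\,\ell(z_1)\,(Be^{-yP})(z_1,\beta(z_1)).$$

The differences $P(z)-P(z_1,\beta)$ and $B(z)-B(z_1,\beta)$ are divisible by $z_2-\beta$. Therefore

$$\partial_y\Phi+\Phi P=\Psi\Delta,\qquad\Phi(\cdot,0)=\Delta^\flat\ell B+\Psi_0\Delta,\tag{10}$$

where $\Phi,\Psi,\Psi_0$ are polynomials in $z_2$ of fixed degree.

For a small fixed $\varepsilon>0$, we have $\operatorname{Re}\tau_j\ge r/2$ for all $j\notin J$ on the disc $|z_1-i\lambda|\le\varepsilon r$. For a polynomial $a$ in $z_2$, let $|a|$ be the supremum of its coefficients on this disc. By (1) and $\ell B\Pi_J=0$,

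$$|\Phi(\cdot,y)|\le\lambda^Ce^{-ry/2},\qquad|\Psi|+|\Psi_0|+|\Delta^\flat\ell|\le\lambda^C\qquad(0\le y\le1).\tag{11}$$

*Step 4: localization.* We use Ehrenpreis's cutoff functions. Fix a smooth probability density $\phi$ supported in $[-1,1]$, and put $L+1=\lfloor\varepsilon r/(2\|\phi'\|_{L^1})\rfloor$. Let $\chi$ be the convolution of $L+1$ copies of $(L+1)\phi((L+1)\,\cdot)$. Then $\chi$ is a probability density supported in $[-1,1]$, and

$$\|\chi^{(l)}\|_{L^1}\le(\varepsilon r/2)^l\qquad(l\le L+1).$$

Let $a=\sum a_{kl}(z_1-i\lambda)^lz_2^k$ be a row of fixed degree in $z_2$, holomorphic on the disc. For smooth $f$, define

$$[a,f]=\sum_k\sum_{l\le L}a_{kl}\int\chi(x_1)e^{-i\lambda x_1}\big((\partial_1-i\lambda)^l\partial_2^kf\big)(x_1,0)\,dx_1.$$

For each fixed polynomial matrix $S$, there is $R_0$ independent of $\lambda$ such that

$$|[a,f]|\le C|a|\,\|f\|_{R_0},\qquad\big|[aS,f]-[a,S(\partial)f]\big|\le\lambda^C2^{-L}|a|\,\|f\|_{R_0}.\tag{12}$$

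For the first bound, integrate by parts and use $|a_{kl}|\le|a|(\varepsilon r)^{-l}$. In the second, the difference vanishes for $S=z_2$. For $S=z_1-i\lambda$, it consists only of the terms with coefficient $a_{kL}$ and cutoff $\chi^{(L+1)}$. The general case follows by iteration.

Take $g=e^{z^\lambda\cdot x}g_0$. Step 1 and (9) give a solution $u$ of (8) with $\|u\|_{R_0}\le e^{o(r)}$. Put $\psi(y)=[\Phi(\cdot,y),u(\cdot,y)]$, and write $\approx$ for equality up to $O(e^{-cr})$ with $c>0$. By (10)–(12), $\psi(1)\approx0$, and uniformly on $[0,1]$,

$$\psi'=[\partial_y\Phi,u]+[\Phi,P(\partial)u]\approx[\Psi\Delta,u]\approx[\Psi,\Delta(\partial)u]=0.$$

Hence $\psi(0)\approx0$. But (8) and (10) also give

$$\psi(0)\approx[\Delta^\flat\ell,\mathsf Bu]=\Theta(z^\lambda)^N\,\frac{\partial\Delta}{\partial z_2}(z^\lambda).$$

The right side is a nonzero algebraic function of $\lambda$, so its modulus is at least $\lambda^{-C}$ for large $\lambda$. This contradicts (9).

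For $d=1$, omit $z_2$ and $\Delta$, and take $\Delta^\flat=1$, $\Psi=\Psi_0=0$ and $N=0$. Solvability alone then supplies $u$, and Steps 2–4 show that (G) cannot fail. □

### A.5 Proof of Proposition 3

In first-order form, $B$ is the projection onto the first $p$ coordinates. Let $\mu\in X'$ satisfy $|\mu|\le\|\cdot\|_R$ and annihilate all features of degree zero. Then

$$\mu(e^{z\cdot x+yP(z)}v)=g(z)Bv$$

for an entire row $g$. The standard bound

$$|e^{yP}|\le C(1+y|P|)^{m-1}e^{y\max\operatorname{Re}\tau_j}$$

gives $|g(z)|\le Ce^{C|z|}$.

On $\operatorname{Re}z=\eta$, take the $p$ roots of smallest real part, with multiplicity. Any value of $Bv$ is attained by a solution of the order-$p$ ODE with these roots. The same matrix bound, applied to that ODE, gives $|g(z)|\le C\langle z\rangle^C$ on the slice.

By Phragmén–Lindelöf, $|g|\le C\Omega(z,0)^C$ everywhere, with $C$ depending only on $R$. So $g$ is the Laplace transform of a row $\sigma$ of compactly supported distributions, lying in a bounded set that depends only on $R$.

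The functional $\mu-\sigma\circ\mathsf B$ annihilates all $e^{z\cdot x+yP(z)}v$ and their $z$-derivatives. These span the exponential-polynomial solutions, so $\mu=\sigma\circ\mathsf B$ by Theorem 6(a). In particular $\mu$ vanishes on $\mathcal S$, and Hahn–Banach gives density.

The argument also shows that the transpose of $\mathsf B$ is injective and that bounded sets have bounded preimages under it. Hence $\mathsf B$ is onto, by the surjectivity criterion of Meise & Vogt (1997, 26.1). □

### A.6 Proof of Theorem 4

If $\operatorname{Re}z_2=0$ and $\operatorname{Re}z_1\ne0$, hyperbolicity excludes imaginary roots $\tau$. By continuity and homogeneity, the number of roots with negative real part is then

$$p\ \text{ if }\operatorname{Re}z_1>0,\qquad m-p\ \text{ if }\operatorname{Re}z_1<0.\tag{13}$$

So Proposition 3 applies with $\eta=(1,0)$. By Theorem 2, it remains to compare (G) with the ray count. By homogeneity and compactness, (G) says that $\omega(z)\le C|\operatorname{Re}z|$ near each point $i\xi$ with $|\xi|=1$.

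Near a simple real root $\theta$ of $A(\xi,\cdot)$, the branch $\tau(z)$ with $\tau(i\xi)=i\theta$ is holomorphic, and it is imaginary for imaginary $z$. Thus $|\operatorname{Re}\tau|\le C|\operatorname{Re}z|$. If $\xi_2=0$, all roots are of this kind and $N_{\rm in}=p\ge2p-m$. Both conditions then hold at $\xi$.

Let $\xi_2\ne0$. Multiplying $z$ by $e^{i\phi}$ with $\phi=O(|\operatorname{Re}z|)$ makes $z_2$ imaginary. This multiplies all roots by the same factor, so it changes $\omega$ and $\operatorname{Re}z$ by $O(|\operatorname{Re}z|)$. We may therefore assume $\operatorname{Re}z_2=0$.

For $\operatorname{Re}z_1\ge0$, (13) gives $\omega\le0$. For $\operatorname{Re}z_1<0$, each entering ray contributes a root with $0<\operatorname{Re}\tau\le C|\operatorname{Re}z_1|$, because $\partial\tau/\partial z_1=-\partial_{\xi_1}A/\partial_\theta A<0$. Together with (13), this gives $m-p+N_{\rm in}(\xi)$ roots with $\operatorname{Re}\tau\le C|\operatorname{Re}z|$. The ray count therefore implies (G).

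Conversely, take $z=i\xi-(\varepsilon,0)$ with $\varepsilon\downarrow0$, and consider the remaining roots.

- Simple real roots that are not entering give $\operatorname{Re}\tau<0$.
- Nonreal roots give $|\operatorname{Re}\tau|\ge c$.
- At a real root $\theta_0$ of multiplicity $k\ge2$, strict hyperbolicity gives $\partial_{\xi_1}A\ne0$. The nearby roots $\tau=i\theta$ satisfy $(\theta-\theta_0)^k\sim ia\varepsilon$ with $a$ real and nonzero. Hence $|\operatorname{Re}\tau|\asymp\varepsilon^{1/k}$.

Thus all but $m-p+N_{\rm in}(\xi)$ roots have $\operatorname{Re}\tau\ge c\sqrt\varepsilon$. If the ray count fails at $\xi$, then $\omega\ge c\sqrt\varepsilon$, and (G) fails. □

### A.7 Proof of Theorem 5

(a) Take (Series) with zero terms omitted; the case $u=0$ is trivial. Put

$$\pi_j=c\sum_R\frac{2^{-R}\|b_j\|_R}{1+\sum_i\|b_i\|_R},$$

with $c$ chosen so that $\sum_j\pi_j=1$. Let $\pi$ give mass $\pi_j$ to $b_j/\pi_j$. These features are bounded in every seminorm, and $u=\int b\,d\pi$.

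The seminorms $\|\cdot\|_R$ are equivalent to a system of Hilbertian Sobolev seminorms. Computing variances in these shows that $\sum_jw_jb_j/\sqrt{\pi_j}$ converges almost surely in $\mathcal S$, for independent standard Gaussians $w_j$. This defines the prior. The same computation gives the sampling rate.

(b) Fix $D$. Lemma 7 gives $R$, a solution $u_D$, and functionals $\mu_1,\mu_2,\dots$ such that $|\mu_l(u_D)|\ge l^2$, while $|\mu_l(b)|\le\|b\|_R$ for all features of degree at most $D$. The space

$$\mathcal N_D=\{u\in\mathcal S:\ \sup_l|\mu_l(u)|/l<\infty\}$$

is a proper linear subspace and a countable union of closed sets. It is therefore meagre.

Consider a smooth prior with features of degree at most $D$. By Cauchy–Schwarz, its RKHS lies in $\mathcal N_D$. Its samples lie there almost surely, because

$$\mathbb E\sum_l\frac{|\mu_l(f)|^2}{l^2}\le\sum_l\frac1{l^2}\int\|b\|_R^2\,d\pi<\infty.$$

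Put $\mathcal N=\bigcup_D\mathcal N_D$. If finite sums $\sum_jb_{kj}$ of features of degree at most $D$ converge to $u\notin\mathcal N$, then

$$\liminf_k\sum_j\|b_{kj}\|_R\ge\sup_l|\mu_l(u)|=\infty.\qquad\square$$
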